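# EXACT CONDITIONS FOR NORMALITY OF THE CONDITIONAL DISTANCE INDEPENDENCE TEST

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Pan, Hu, Tian and Zhang (2015) test whether $X$ and $Y$ are independent given an $r$-dimensional vector $Z$ with a kernel-weighted distance covariance. Their normal limit needs a smooth density for $Z$ and many observations per window, and its proof covers only $r\le3$. We give a finite-sample normal approximation for the statistic with arbitrary nonnegative weights, and for a studentized version. Under a uniform conditional moment bound and a variance lower bound, the error is at most a constant times the spectral-to-Frobenius norm ratio of an observable matrix, plus explicit smoothing terms. The constant depends neither on the law of $Z$ nor on any dimension. The ratio must vanish if normality is to hold for all Bernoulli laws of $X$ and $Y$. For Gaussian kernel weights, we determine when it vanishes, for every law of $Z$ and every sequence of bandwidths $h$.

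Suppose that $Z$ has a density in $L^8$ and $h\to0$. Consider the null laws that satisfy our moment and nondegeneracy conditions and have Lipschitz conditional mean embeddings. The standardized statistic is asymptotically standard normal for all of them if and only if $n^5h^{4r}\to\infty$ and $h^4\min(nh^{r/2},n^{5/2}h^{2r})\to0$. Such bandwidths exist in every dimension. We also show that the bandwidth condition printed in the original theorem is insufficient when $r\ge3$.

**Keywords**

Conditional distance covariance; Conditional independence test; Normal approximation; Studentization; Weighted $U$-statistic

## 1. INTRODUCTION

Graphical modelling and causal discovery call for many tests of conditional independence, often with several conditioning variables. A statistic with a known null distribution is valuable in this setting, provided that one knows when the distribution can be trusted.

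The conditional distance independence test (CDIT) of Wang et al. (2015) is a standard choice. Its statistic $\mathscr S_n$ averages distance covariances over windows of width $h$ in the space of $Z\in\mathbb R^r$. Their Theorem 7 states that $nh^{r/2}\mathscr S_n$ is asymptotically normal under the null hypothesis. It assumes twice differentiable densities, $nh^r\to\infty$, and an undersmoothing condition. The last step of its proof uses $nh^{r/2+2}\to0$, which is compatible with $nh^r\to\infty$ only for $r\le3$. The theorem gives no error bound and no variance estimator, and the test is calibrated in practice by a local bootstrap.

Later work has met the same obstacles. Yan and Zhang (2022) found a non-negligible bias from dimension four onward for a two-sample analogue. Banerjee et al. (2024) reported that the discrete local bootstrap can miscalibrate a related statistic. Gao, Gan and Ghosal (2026) and Gao, Han and Li (2026) obtained normal limits for bias-corrected nearest-neighbour statistics; the former use local polynomials whose degree grows with the dimension. Kankanala and Zinde-Walsh (2024) allowed singular covariate laws in kernel-weighted specification statistics of order two. Rates of normal approximation are known for weighted degenerate $U$-statistics of order two (Rinott and Rotar, 1997) and for unconditional distance correlation (Gao, Fan, Lv and Shao, 2021). We know of no error bound and no necessary condition for the CDIT.

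We supply both. The statistic is a weighted sum over sets of four observations, but its normality is governed by a single $n\times n$ matrix of pair weights. The resulting criterion is an analogue of that of de Jong (1987) for quadratic forms. Under uniform moment, Hölder and nondegeneracy conditions, it gives the exact range of admissible bandwidths for any density of $Z$ in $L^8$. This range is nonempty for every $r$ and all positive Hölder exponents, because it includes bandwidths at which most windows are empty. Such sparse regimes were studied for statistics of order two by Jammalamadaka and Janson (1986) and Cattaneo et al. (2014).

Section 2 defines the weighted statistic and its variance estimator. Section 3 gives the error bound and its converse. Section 4 treats kernel weights, the choice of bandwidth, and the resulting test. Section 5 discusses limitations. The proofs are in the Appendix.

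## 2. WEIGHTED CONDITIONAL DISTANCE COVARIANCE

### 2.1 Definition

Let $(X_i,Y_i,Z_i)$, $i\le n$, be independent copies of $(X,Y,Z)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^r$, where $n\ge8$ and $E(|X|^2+|Y|^2\mid Z=z)<\infty$ for all $z$. The *design* consists of $Z_1,\dots,Z_n$ and any independent randomization. We write $E_Z$, $\mathrm{Var}_Z$ and $\|\cdot\|_s$ for the mean, variance and $L^s$ norm given the design, and $(n)_m=n(n-1)\cdots(n-m+1)$.

The letters $I,J$ denote four-element subsets of $\{1,\dots,n\}$, and $e,e'$ denote two-element subsets. Put $d^X_{ij}=|X_i-X_j|$ and $d^Y_{ij}=|Y_i-Y_j|$. Expanding the symmetric kernel $d^s_{ijkl}$ of Wang et al. (2015) for $I=\{i,j,k,l\}$ gives

$$d_I=\sum_{e,e'\subset I}\chi(e,e')\,d^X_e\,d^Y_{e'},\qquad \chi(e,e')=\begin{cases}-1,&|e\cap e'|=1,\\ 2,&\text{otherwise.}\end{cases}$$

**Definition 1 (Weighted statistic)**—For weights $w_I\ge0$ that are functions of the design, let

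$$T=\sum_I w_Id_I,\qquad \hat V=\sum_{|I\cap J|\ge2}w_Iw_Jd_Id_J,\qquad \hat\sigma=|\hat V|^{1/2}.$$

A ratio with zero denominator is set to zero. As is usual under local dependence, $\hat V$ sums products of overlapping terms. Here overlaps of size one are omitted.

The CDIT uses the *kernel weights*

$$w_I=\sum_{u\notin I}\prod_{i\in I}K\Big(\frac{Z_i-Z_u}{h}\Big),\qquad \mathscr S_n=\frac{24\,T}{(n)_5\,h^{4r}},\tag{1}$$

where $K$ is the standard Gaussian density on $\mathbb R^r$. This is the symmetrized form of $\mathscr S_n$ analysed in Appendices A.7 and A.8 of Wang et al. (2015).

**Definition 2 (Spectral ratio)**—For a set $S$ of indices, let $w_S=\sum_{I\supset S}w_I$. Let $W$ be the symmetric matrix with zero diagonal and off-diagonal entries $w_{ij}=w_{\{i,j\}}$. Define

$$\Lambda=\|W\|_{\rm op},\qquad F^2=\sum_ew_e^2,\qquad \varepsilon=\Lambda/F\le\sqrt2 .$$

**A Working Example:** Take $G$ disjoint groups of $k\ge4$ observations. Let $w_I=1$ if $I$ lies within a group, and $w_I=0$ otherwise. Then $w_{ij}=\binom{k-2}2$ within groups. Hence $F^2\asymp Gk^6$ and $\varepsilon^2=2(k-1)/(kG)$. Thus $\varepsilon^{-2}$ acts as an effective number of independent windows.

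### 2.2 Conditions and a decomposition

There are maps $\phi,\psi$ into separable real Hilbert spaces such that $\|\phi(x)-\phi(x')\|^2=|x-x'|$ and $\|\psi(y)-\psi(y')\|^2=|y-y'|$. See Lyons (2013), and Sheng and Sriperumbudur (2019) for the conditional setting. Define the conditional mean embeddings $\mu(z)=E\{\phi(X)\mid Z=z\}$ and $\nu(z)=E\{\psi(Y)\mid Z=z\}$, and put

$$\xi_i=\phi(X_i)-\mu(Z_i),\quad \eta_i=\psi(Y_i)-\nu(Z_i),\quad A_{ij}=-2\langle\xi_i,\xi_j\rangle,\quad B_{ij}=-2\langle\eta_i,\eta_j\rangle .$$

Thus $A_{ij}$ and $B_{ij}$ are the doubly centred distances. With $\Gamma(z)=E(\xi_1\otimes\eta_1\mid Z_1=z)$, the squared conditional distance covariance is $\mathscr D^2(X,Y|Z=z)=4\|\Gamma(z)\|^2$.

We use the following conditions, in which $M\ge1$ is a constant.

**(H1)** $E(A_{12}^4+B_{12}^4\mid Z_1=Z_2=z)\le M$ for all $z$.

**(H2)** $\|\mu(z)-\mu(z')\|\le M|z-z'|^\alpha$ and $\|\nu(z)-\nu(z')\|\le M|z-z'|^\beta$ for all $z,z'$, where $\alpha,\beta\in(0,1]$. We put $\gamma=\alpha+\beta$.

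Condition (H1) holds if the conditional covariance matrices of $X$ and $Y$ have bounded trace. By Gaussian concentration, it also holds uniformly in $p,q$ for Gaussian conditional laws whose covariances have bounded operator norm. Condition (H2) holds with $\alpha=1$ if $X$ is bounded and its conditional law is Lipschitz in total variation.

Let $\delta^X_I=\max_{i,j\in I}\|\mu(Z_i)-\mu(Z_j)\|$, define $\delta^Y_I$ likewise, and put $\delta_I=\delta_I^X+\delta_I^Y$. For numbers $t_I\ge0$, write

$$[t]_m=\frac1F\Big\{\sum_{|S|=m}\Big(\sum_{I\supset S}w_It_I\Big)^2\Big\}^{1/2}.$$

The smoothing terms are

$$\Delta_0=[(\delta^X\delta^Y)^2]_0,\qquad \Delta_1=[\delta^X\delta^Y(1+\delta)]_1,\qquad \Delta_2=[\delta+\delta^4]_2 .$$

Finally, let $d_I^0=\sum_{e,e'\subset I}\chi(e,e')A_eB_{e'}$ and

$$T^0=\sum_Iw_Id_I^0=\sum_{e,e'}\chi(e,e')w_{e\cup e'}A_eB_{e'},\qquad \sigma^2=\sum_{e,e'}\chi(e,e')^2w_{e\cup e'}^2\,E_ZA_e^2\,E_ZB_{e'}^2.\tag{2}$$

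**Lemma 1**—Assume (H1). With constants $C$ depending only on $M$,

$$\|d_I^0\|_2\le C,\qquad \|d_I-d_I^0\|_2\le C(\delta_I+\delta_I^4).$$

If $X\perp Y\mid Z$, both bounds hold also in $L^4$, and

$$E_Z(T^0)^2=\sigma^2\le CF^2,\qquad |E_Zd_I|\le C(\delta_I^X\delta_I^Y)^2,\qquad \mathrm{Var}_Z(T-T^0)\le CF^2(\Delta_1^2+\Delta_2^2).$$

The null bias is therefore the square of a product of two smoothing errors. In the Lipschitz case it has order $h^4$, whereas the original proof bounds it by $h^2$. Products of errors play a similar role in Shah and Peters (2020) and Kim et al. (2022).

## 3. NORMAL APPROXIMATION FOR GENERAL WEIGHTS

Let $\mathrm{BL}(U)$ be the bounded Lipschitz distance between $N(0,1)$ and the law of $U$ given the design. It is the largest difference of expectations over 1-Lipschitz functions bounded by one.

**Theorem 1 (Finite-sample bound)**—Assume $X\perp Y\mid Z$ and (H1). At every design for which $\sigma^2\ge F^2/M>0$,

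$$\mathrm{BL}(T/\sigma)+\mathrm{BL}(T/\hat\sigma)\le C(\varepsilon+\Delta_0+\Delta_1+\Delta_2),$$

where $C$ depends only on $M$.

The theorem places no condition on the law of $Z$. The weights may come from kernels, nearest neighbours or partitions, with tuning parameters chosen from the design.

The order $\varepsilon$ cannot be improved. In the working example, take $k=4$ and let $X,Y,Z$ be independent, with $X$ and $Y$ Bernoulli(1/2). Then every $\Delta_j$ vanishes, $T$ is an integer, and $\sigma\asymp\sqrt G$. Using the distance to the lattice $\sigma^{-1}\mathbb Z$ as a test function gives $\mathrm{BL}(T/\sigma)\ge c\varepsilon$.

The next result is a converse for every sequence of weights.

**Theorem 2 (Criterion for normality)**—Consider any sequence of designs and weights with $F>0$ almost surely. The following statements are equivalent.

- **i.** $\varepsilon\to0$ in probability.
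- **ii.** Both $T/\sigma$ and $T/\hat\sigma$ converge in law to $N(0,1)$ whenever $X,Y,Z$ are mutually independent and $X,Y$ have fixed nondegenerate laws with finite second moments.
- **iii.** For each $\theta\in(0,1/2]$, $T/\sigma$ converges in law to $N(0,1)$ when $X,Y,Z$ are mutually independent and $X,Y$ are Bernoulli($\theta$).

## 4. THE STUDENTIZED INDEPENDENCE TEST

### 4.1 Kernel weights under an arbitrary law of Z

From now on $r$, $M$, $\alpha$ and $\beta$ are fixed, and $h=h_n$ is deterministic. The laws and the dimensions $p,q$ may vary with $n$ unless we call them fixed.

Let $Q$ range over the cubes $h(j+[0,1)^r)$, $j\in\mathbb Z^r$. Put $\lambda_Q=nP(Z\in Q)$, $\lambda_*=\max_Q\lambda_Q$ and $s_m=\sum_Q\lambda_Q^m$, and define

$$v_n=s_5+s_8,\qquad N_n=\frac{v_n}{1+\lambda_*^8},\qquad R_n=\frac{s_5}{\sqrt{v_n}} .$$

For a Borel set $\Omega$, define $s_m(\Omega)$ and $v_n(\Omega)$ by using $Q\cap\Omega$ in place of $Q$. Let

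$$g(z,z')=E(A_{12}^2\mid Z_1=z,Z_2=z')\,E(B_{12}^2\mid Z_1=z,Z_2=z'),$$

so that $g(z,z)=\mathscr D^2(X|Z=z)\,\mathscr D^2(Y|Z=z)$. The nondegeneracy condition is as follows.

**(H3)** For all large $n$, there is a Borel set $\Omega$ with $v_n(\Omega)\ge v_n/M$ such that $g(z,z')\ge1/M$ whenever $z,z'\in\Omega$ and $|z-z'|\le1/M$.

**Theorem 3 (Arbitrary design)**—Use the weights (1), with any laws of $Z$ and any bandwidths.

- **i.** $\varepsilon\to0$ in probability if and only if $N_n\to\infty$.
- **ii.** Assume $X\perp Y\mid Z$ and (H1)–(H3). If $h\to0$, $N_n\to\infty$ and $R_nh^{2\gamma}\to0$, then $T/\sigma$ and $T/\hat\sigma$ converge in law to $N(0,1)$.

No density is assumed, so the theorem applies to singular laws and to vectors with both discrete and continuous coordinates.

It also identifies failures. If a fixed law of $Z$ has an atom, then $\lambda_*\ge cn$ and $v_n\le2n^8$, so $N_n$ is bounded. Next, suppose that $Z$ has density proportional to $|z|^{-a}$ on the unit ball, with $r/8<a<r$. Let $h\to0$ and $nh^r\ge1$. Then $s_8\le C\lambda_*^8\sum_j(1+|j|)^{-8a}\le C\lambda_*^8$. Jensen's inequality gives $s_8\ge ch^{-r}$, so $s_5\le Ch^{-r}+s_8\le Cs_8$. Again $N_n$ is bounded. By Theorem 2, the exponent 8 in the next theorem cannot be lowered.

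### 4.2 The admissible bandwidths

**Theorem 4 (Exact bandwidth range)**—Use the weights (1). Let $Z$ have a fixed density $f$ with $\int f^8<\infty$, let $h\to0$, and put

$$b_n=h^{2\gamma}\min\big(nh^{r/2},\,n^{5/2}h^{2r}\big).$$

- **i.** $T/\sigma$ converges in law to $N(0,1)$ along every sequence of null laws satisfying (H1)–(H3) for some $M$ if and only if
$$n^5h^{4r}\to\infty\quad\text{and}\quad b_n\to0.\tag{3}$$
Under (3), $T/\hat\sigma$ has the same limit. For a fixed joint law, (H3) holds for some $M$ as soon as $P\{g(Z,Z)>0\}>0$.

- **ii.** Suppose that a fixed null law satisfies (H1), (H2) and $P\{g(Z,Z)>0\}>0$. If $nh^r\to\infty$ and $nh^{r/2+2\gamma}\to0$, then
$$nh^{r/2}\mathscr S_n\xrightarrow{d}N\Big(0,\ \frac{288}{(8\pi)^{r/2}}\int\mathscr D^2(X|Z=z)\,\mathscr D^2(Y|Z=z)f(z)^8\,dz\Big).$$

- **iii.** If $b_n\to\infty$, there are null laws satisfying (H1)–(H3) along which $T/\sqrt{v_n}$ and $T/\hat\sigma$ tend to $+\infty$ in probability. When $\alpha=\beta=1$, one fixed law with smooth conditional densities suffices.

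For $\alpha=\beta=1$ and $h=n^{-a}$, condition (3) reads

$$\min\Big\{\frac2{r+8},\frac5{4r+8}\Big\}<a<\frac5{4r}.$$

This interval is never empty. It contains bandwidths with $nh^r\to\infty$ exactly when $r\le7$. It never contains the rule-of-thumb exponent $1/(r+4)$.

Part (iii) also corrects the original statement. The undersmoothing condition printed in Theorem 7 of the author manuscript of Wang et al. (2015) is $n^2h^{(r+4)^2/4}\to0$. For $r\ge3$, we can choose

$$\frac8{(r+4)^2}<a<\min\Big\{\frac2{r+8},\frac1r\Big\}.$$

Take $Z$ standard normal and the fixed law of part (iii). All the printed assumptions hold, yet $nh^{r/2}\mathscr S_n\asymp T/\sqrt{v_n}\to\infty$ in probability.

### 4.3 Level and consistency

The studentized test rejects when $T>z_\tau\hat\sigma$, where $z_\tau$ is the upper $\tau$-quantile of $N(0,1)$. Its null rejection probability tends to $\tau$ under the conditions of Theorem 3(ii).

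When $N_n$ stays bounded, normality can be restored by changing the weights. Let $Z\in[0,1]^r$, and choose positive integers $k\ge4$, $L$ and $G$ with $kL^r\le n/2$ and $G\le n/(2k)$. Divide $[0,1]^r$ into $L^r$ equal cubes. In each cube, form as many disjoint groups of $k$ observations as possible, in index order. This produces at least $n/(2k)$ groups. Select $G$ of them uniformly at random and use the weights of the working example. We call these *grouped weights*.

**Corollary 1**—Assume $X\perp Y\mid Z$, (H1), (H2), and $g(z,z')\ge1/M$ for $|z-z'|\le1/M$. If $L\ge M\sqrt r$, then for every law of $Z$ on $[0,1]^r$ the grouped weights satisfy

$$\mathrm{BL}(T/\hat\sigma)\le C\big(G^{-1/2}+k\sqrt G\,L^{-2\gamma}+L^{-\min(\alpha,\beta)}\big),$$

where $C$ depends only on $M$ and $r$.

**Theorem 5 (Consistency)**—Suppose that a fixed law satisfies (H1) and (H2), and that $X$ and $Y$ are not conditionally independent given $Z$. The power of the studentized test tends to one in each of the following cases.

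- **i.** The weights are (1), $Z$ has a density $f\in L^8$, $h\to0$ and $n^5h^{4r}\to\infty$. In this case $\mathscr S_n\to12E\{\mathscr D^2(X,Y|Z)f(Z)^4\}$ in probability.
- **ii.** $Z\in[0,1]^r$, the weights are grouped, $G\to\infty$, $L\to\infty$ and $kL^r=o(n)$.

For example, take $k=4$, $L\asymp(n/\log n)^{1/r}$ and $G\asymp\log n$. This choice satisfies (ii) and makes the bound of Corollary 1 vanish for all $r,\alpha,\beta$.

## 5. DISCUSSION

Two separate things can spoil the normal approximation of the CDIT. The weights may concentrate on a few windows, which is detected by the computable ratio $\varepsilon$. The windows may also be too wide, which is measured by $R_nh^{2\gamma}$. Neither a smooth density of $Z$ nor a growing number of observations per window is needed.

The results have several limitations. The necessity statements concern validity over a class of laws, and a particular law may admit more bandwidths. Conditions (H1) and (H2) are uniform in $z$, and we do not claim that they follow from the assumptions of Wang et al. (2015) when $X$ or $Y$ is unbounded. We prove consistency but no optimality of power; for large $r$, the admissible bandwidths effectively use a small part of the sample. Finally, our negative results concern normal calibration and do not settle the validity of the local bootstrap.

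## APPENDIX A. TECHNICAL DETAILS

Lemma 2 collects the published results that we use.

**Lemma 2**

**(a)** (Döbler and Peccati, 2017, Theorem 1.3.) Let $U\in L^4$ be a function of independent variables, with variance one. Suppose that its Hoeffding decomposition $U=\sum_SU_S$ contains only sets $S$ of size four. Put $\iota=\max_i\sum_{S\ni i}EU_S^2$. Then the Wasserstein distance from $U$ to $N(0,1)$ is at most $C(|EU^4-3|^{1/2}+\iota^{1/2})$, with $C$ absolute.

**(b)** (Nualart and Peccati, 2005, fourth-moment formula in the proof of Theorem 1.) Let $U=\sum a_{ijkl}\zeta_i\zeta_j\zeta_k\zeta_l$ have variance one. Here the $\zeta_i$ are independent standard normal variables, and $a$ is symmetric and vanishes when two indices coincide. Let $\mathbf a$ be the matrix with entries $\mathbf a_{(i,j),(k,l)}=a_{ijkl}$. Then $EU^4-3\ge\operatorname{tr}\mathbf a^4$.

**(c)** (Hypercontractivity; O'Donnell, 2014, Chapters 9 and 10.) Let $U$ be a multilinear polynomial of degree at most four in independent variables. If each variable is Rademacher or standard normal, then $EU^4\le9^4(EU^2)^2$. If each is a standardized Bernoulli($\theta$) variable, then $EU^6\le C_\theta(EU^2)^3$.

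Each $I\supset e$ has four subsets containing $e$. Hence, for any nonnegative weights,

$$\sum_{S\supset e}w_S=4w_e,\qquad \sum_{|S|\ge2}w_S^2\le16F^2,\qquad \sum_{S\ni i,\,|S|\ge2}w_S^2\le16\sum_jw_{ij}^2\le16\Lambda^2.\tag{A.1}$$

The next lemma reduces the fourth cumulant to the matrix $W$. Its proof adapts the Schur test.

**Lemma 3**

Call $(S_1,\dots,S_4)$ *linked* if each set has two to four elements, each set is contained in the union of the other three, and the intersection graph of the four sets is connected. Then, with $C$ absolute,

$$\sum_{\rm linked}w_{S_1}w_{S_2}w_{S_3}w_{S_4}\le C\Lambda^2F^2.$$

*Proof.* The only connected graph on four vertices without a Hamiltonian path is $K_{1,3}$. It cannot occur here, since the three leaves would be disjoint subsets of the centre, which would then have at least six elements. At the cost of a factor 24, we may therefore assume that $S_t\cap S_{t+1}\ne\emptyset$ for $t=1,2,3$.

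The sets $S_2\cap S_1$ and $S_2\cap(S_3\cup S_4)$ are nonempty and cover $S_2$. So we can choose distinct indices $i\in S_2\cap S_1$ and $j\in S_2\cap(S_3\cup S_4)$. Likewise, choose distinct $k\in S_3\cap(S_1\cup S_2)$ and $l\in S_3\cap S_4$.

The Perron–Frobenius theorem, applied to each irreducible block of $W$, gives a positive vector $\pi$ with $W\pi\le\Lambda\pi$. We have

$$2w_{S_1}w_{S_4}\le\frac{\pi_j\pi_l}{\pi_i\pi_k}\,w_{S_1}^2+\frac{\pi_i\pi_k}{\pi_j\pi_l}\,w_{S_4}^2 .$$

Multiply by $w_{S_2}w_{S_3}$, and sum the first term in the following order.

1. There are at most $2^{12}$ choices of $S_4\subset S_1\cup S_2\cup S_3$.
2. For each of the at most eight $k\in S_1\cup S_2$, (A.1) gives $\sum_{l\ne k}\sum_{S_3\supset\{k,l\}}w_{S_3}\pi_l/\pi_k\le4\Lambda$.
3. For each $i\in S_1$, the sum over $j$ and $S_2$ is likewise at most $4\Lambda$.
4. Finally, $\sum w_{S_1}^2\le16F^2$.

The second term is summed in the reverse order, using $S_1\subset S_2\cup S_3\cup S_4$, then $j\in S_3\cup S_4$, and then $l\in S_4$. ∎

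### A.1 Proof of Lemma 1

For $i\ne j$, we have $E_Z\langle\xi_i,\xi_j\rangle^4=\langle E_Z\xi_i^{\otimes4},E_Z\xi_j^{\otimes4}\rangle$. Thus (H1) bounds $\|E_Z\xi_i^{\otimes4}\|$. By the Cauchy–Schwarz inequality, $\|A_{ij}\|_4\le C$, and $\|\langle\xi_i,x\rangle\|_4\le C\|x\|$ for fixed $x$. The same holds for $Y$.

For fixed $e'\subset I$ and $i\in I$, the sum of $\chi(e,e')$ over the three pairs $e\subset I$ containing $i$ is $2-1-1=0$. Hence terms of $d^X_{ij}$ that depend on only one index do not contribute to $d_I$, and similarly for $Y$. Fix $o\in I$, and put $x_i=\mu(Z_i)-\mu(Z_o)$ and $y_i=\nu(Z_i)-\nu(Z_o)$. Expanding the squared norms gives

$$d_I=4\sum_{\{i,j\},\{k,l\}\subset I}\chi(\{i,j\},\{k,l\})\,\langle\xi_i+x_i,\xi_j+x_j\rangle\,\langle\eta_k+y_k,\eta_l+y_l\rangle.\tag{A.2}$$

The terms containing no $x$ or $y$ sum to $d_I^0$. Every other term contains between one and four of them, so the $L^2$ bounds follow by Cauchy–Schwarz.

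Under the null hypothesis, the $2n$ variables $X_i,Y_i$ are independent given the design. The two inner products in (A.2) are then independent, which gives the $L^4$ bounds. Each $A_eB_{e'}$ is a completely degenerate function of four of the $2n$ variables, and distinct pairs $(e,e')$ use distinct sets of variables. Hence $E_Z(T^0)^2=\sigma^2$, and $\sigma^2\le CF^2$ by (A.1).

Integrating out observation $i$ in (A.2) amounts to setting $\xi_i=\eta_i=0$. Integrating out all four gives $|E_Zd_I|\le C(\delta^X_I\delta^Y_I)^2$. If one observation is kept, each inner product still contains an $x$ or a $y$. So, in the Hoeffding decomposition of $d_I-d_I^0$ with respect to the observations, the components of order one have norm at most $C\delta_I^X\delta_I^Y(1+\delta_I)$. The higher components have norm at most $C(\delta_I+\delta_I^4)$.

Now use orthogonality between components, and the triangle inequality within each component. Order one contributes at most $CF^2\Delta_1^2$ to $\mathrm{Var}_Z(T-T^0)$. The higher orders contribute at most $CF^2\Delta_2^2$, by (A.1) applied to the weights $w_I(\delta_I+\delta_I^4)$. ∎

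### A.2 Proof of Theorem 1

We may assume that $\varepsilon+\Delta_0+\Delta_1+\Delta_2\le1$.

**Step 1: the leading term.** Write $T^0=\sum_{2\le|S|\le4}w_SH_S$, where

$$H_S=\sum_{e\cup e'=S}\chi(e,e')A_eB_{e'}.$$

Then $\|H_S\|_4\le C$, and $H_S$ integrates to zero over any one observation in $S$. The joint cumulant of $H_{S_1},\dots,H_{S_4}$ is bounded. It vanishes if the intersection graph is disconnected, or if some index belongs to only one of the sets. Lemma 3 therefore gives $|E_Z(T^0/\sigma)^4-3|\le C\varepsilon^2$.

Apply Lemma 2(a) to $T^0/\sigma$ as a function of the $2n$ variables. By (2) and (A.1), $\iota\le C\varepsilon^2$. Hence

$$\mathrm{BL}(T^0/\sigma)\le C\varepsilon.\tag{A.3}$$

Lemma 1 gives $\|T-T^0\|_2\le C\sigma(\Delta_0+\Delta_1+\Delta_2)$. This proves the bound for $T/\sigma$ and shows that $\|T/\sigma\|_2\le C$.

**Step 2: the variance estimator.** Define $V^0$ like $\hat V$, with $d^0$ in place of $d$. Since $E_Zd_I^0d_J^0=0$ when $|I\cap J|\le1$, we have $E_ZV^0=\sigma^2$. Terms of $V^0$ with disjoint index sets are independent, so

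$$\mathrm{Var}_ZV^0\le C\sum_i\omega_i^2,\qquad \omega_i=\sum_{|I\cap J|\ge2,\ i\in I\cup J}w_Iw_J\le2\sum_{I\ni i}w_I\sum_{e\subset I}w_e .$$

Put $\rho_j=(\sum_kw_{jk}^2)^{1/2}$. Each $e\subset I$ has an endpoint $j\ne i$, and then $w_e\le\rho_j$. Thus $\omega_i\le6(W\rho)_i$. Since $\sum_j\rho_j^2=2F^2$, we obtain $\mathrm{Var}_ZV^0\le C\Lambda^2F^2$.

Let $t_I=\delta_I+\delta_I^4$. The $L^4$ bounds of Lemma 1 give

$$\|\hat V-V^0\|_2\le C\sum_e\sum_{I,J\supset e}w_Iw_J(t_J+t_It_J)\le CF^2(\Delta_2+\Delta_2^2).$$

Consequently $D=|\hat V/\sigma^2-1|$ satisfies $\|D\|_2\le C(\varepsilon+\Delta_2)$.

**Step 3: studentization.** On the event $D\le1/2$, we have $|\sigma/\hat\sigma-1|\le D$. Therefore

$$E_Z\min(2,|T/\hat\sigma-T/\sigma|)\le4\|D\|_2+\|T/\sigma\|_2\|D\|_2\le C(\varepsilon+\Delta_2).$$

Together with Step 1, this proves the theorem. ∎

### A.3 Proof of Theorem 2

In the setting of (ii), all $\Delta_j$ vanish, and the terms with $e=e'$ in (2) give $\sigma^2\ge cF^2$. So (i) implies (ii) by Theorem 1. Clearly (ii) implies (iii).

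Assume (iii). We compare with Gaussian inputs, in the spirit of Nourdin et al. (2010). Let $x_i,y_i$ now denote the standardized Bernoulli variables. Then $A_{ij}=-2\theta(1-\theta)x_ix_j$, and

$$U:=\frac T\sigma=\frac1s\sum_{\{i,j\},\{k,l\}}\chi(\{i,j\},\{k,l\})\,w_{\{i,j\}\cup\{k,l\}}\,x_ix_jy_ky_l,$$

where $s^2=\sum\chi(e,e')^2w_{e\cup e'}^2\le CF^2$. The coefficients do not depend on $\theta$. By Lemma 2(c), $U^4$ is uniformly integrable, so $EU^4\to3$ for each $\theta$.

For each of the $2n$ inputs $x$, write $U=U_x+xD_x$, where $U_x$ and $D_x$ do not involve $x$. The quantity $\iota=\max_xE_ZD_x^2$ does not depend on $\theta$, and $\sum_xE_ZD_x^2=4$.

Since $U_x$ is a conditional expectation of $U$, we have $\|xD_x\|_4\le2\|U\|_4$. Thus $Ex_1^4\cdot\iota^2\le16E_ZU^4$, and $\limsup E\iota^2\le48/Ex_1^4$. As $\theta\to0$, $Ex_1^4\to\infty$. Hence $E\iota\to0$.

Now take $\theta=1/2$, so that the inputs are Rademacher. Replace them one at a time by standard normal variables, and call the result $U'$. The first three moments of the inputs agree. Replacing $x$ therefore changes the conditional fourth moment by $2E_ZD_x^4\le C(E_ZD_x^2)^2$. It follows that $|E_ZU'^4-E_ZU^4|\le C\iota$.

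Apply Lemma 2(b) to $U'$. The principal submatrix of $\mathbf a$ indexed by the input pairs $(x_i,y_i)$, $i\le n$, equals $2W/(24s)$. Therefore

$$c\varepsilon^4\le\|\mathbf a\|_{\rm op}^4\le E_ZU'^4-3\le E_ZU^4-3+C\iota .$$

Taking expectations gives $E\varepsilon^4\to0$. ∎

### A.4 Proof of Theorem 3

Constants may now depend on $r$. We use $s_m\le s_a+s_b$ for $a\le m\le b$, and the inequalities

$$s_5+s_{16}\le v_n^2/N_n,\qquad s_5+s_9\le(1+\lambda_*^4)s_5\le\sqrt2\,v_nR_n/\sqrt{N_n}.\tag{A.4}$$

**Step 1: upper bounds.** Put $\bar K(z)=e^{-|z|^2/4}$. For a connected multigraph on $\{1,\dots,m\}$,

$$n^mE\prod_{\text{edges }ij}\bar K\{(Z_i-Z_j)/h\}\le C_ms_m.\tag{A.5}$$

To see this, retain only a spanning tree, which is allowed because $\bar K\le1$. If $Z_i$ and $Z_j$ lie in cubes whose lattice offset is $t$, their factor is at most $Ce^{-|t|^2/8}$, which is summable in $t$. Once all offsets are fixed, the sum over the root cube of the product of the $m$ numbers $\lambda_Q$ is at most $s_m$, by Hölder's inequality.

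Call a term $(u,I)$ of (1) a *star*. It is a connected graph on five indices. Its weight, even after multiplication by $(1+\max_{i,j\in I}|Z_i-Z_j|/h)^8$, is at most $C\prod_{i\in I}\bar K\{(Z_i-Z_u)/h\}$.

The quantity $F^2$ is a sum over connected pairs of stars with five to eight distinct indices. Similarly, $\operatorname{tr}W^4$ is a sum over connected quadruples of stars with five to sixteen distinct indices. Thus (A.5) gives

$$EF^2\le Cv_n,\qquad E\operatorname{tr}W^4\le Cv_n^2/N_n.\tag{A.6}$$

Under (H2) and $h\le1$, the same counting gives

$$E(F\Delta_0)\le Ch^{2\gamma}s_5,\qquad E(F\Delta_1)^2\le Ch^{2\gamma}(s_5+s_9),\qquad E(F\Delta_2)^2\le Ch^{2\min(\alpha,\beta)}v_n.\tag{A.7}$$

**Step 2: a lower bound.** Fix a Borel set $\Omega$. Let $n_Q$ be the number of $Z_i$ in $Q\cap\Omega$, and put $J_m=\sum_Q(n_Q)_m$. For $m=5,8$, counting overlapping $m$-tuples gives

$$EJ_m\asymp s_m(\Omega),\qquad \mathrm{Var}\,J_m\le C(s_m+s_{2m-1})\le Cv_n^2/N_n .$$

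If $Z_i,Z_j\in Q\cap\Omega$, then $w_{ij}\ge c(n_Q-2)_3$. The sum $F_\Omega^2$ of $w_{ij}^2$ over all such pairs therefore satisfies

$$F_\Omega^2\ge c\sum_Q(n_Q)_2\{(n_Q-2)_3\}^2\ge c'(J_5+J_8).$$

If $N_n\to\infty$ and $v_n(\Omega)\ge v_n/M$, Chebyshev's inequality shows that $F_\Omega^2\ge cv_n$ with probability tending to one.

**Step 3: sufficiency.** Let $N_n\to\infty$. Step 2 with $\Omega=\mathbb R^r$ and (A.6) give

$$\varepsilon^4\le\operatorname{tr}W^4/F^4=O_P(1/N_n).$$

For (ii), take $\Omega$ from (H3). Once $h\sqrt r\le1/M$, we have $\sigma^2\ge F_\Omega^2/M$. Hence $F^2/\sigma^2=O_P(1)$. By (A.4) and (A.7),

$$\Delta_0=O_P(R_nh^{2\gamma}),\qquad \Delta_1^2=O_P(R_nh^{2\gamma}/\sqrt{N_n}),\qquad \Delta_2=O_P(h^{\min(\alpha,\beta)}).$$

Apply Theorem 1 on the event $F^2/\sigma^2\le M'$. Letting $n\to\infty$ and then $M'\to\infty$ proves (ii).

**Step 4: necessity.** Suppose that $N_n$ is bounded along a subsequence. Passing to a further subsequence, either $\lambda_*\to\infty$ or $\lambda_*$ is bounded.

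In the first case, the heaviest cube contains at least $\lambda_*/2$ points with probability tending to one. On this event $\Lambda\ge c\lambda_*^4$. Since $F^2=O_P(v_n)=O_P(\lambda_*^8)$, $\varepsilon$ does not tend to zero in probability.

In the second case $s_5$ is bounded. We display the dependence on the bandwidth. Let $t=2^jh$, where $j\ge0$ is the least integer with $s_5(t)\ge1$. For large $n$ such a $j$ exists, because the $2^r$ cubes touching the origin carry almost all the mass as $j\to\infty$. Since $s_5(2t)\le2^{4r}s_5(t)$, we have $1\le s_5(t)\le C$. It follows that $F(t)=O_P(1)$.

At scale $t$, Step 2 gives $EJ_5\ge c$ and $EJ_5^2\le C$. So, with probability bounded away from zero, some cube of side $t$ contains five points. Put $D_{u,I}=\frac12\sum_{i\in I}|Z_i-Z_u|^2$, and let $D_*$ be its minimum over all stars. On that event $D_*\le Ct^2$. Since $h\le t$,

$$e^{-(D_{u,I}-D_*)/h^2}\le e^{-(D_{u,I}-D_*)/t^2}\le Ce^{-D_{u,I}/t^2}.$$

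Thus $F(h)\le Ce^{-D_*/h^2}F(t)$, whereas $\Lambda(h)\ge\max_{ij}w_{ij}\ge ce^{-D_*/h^2}$. Hence $\varepsilon\ge c/F(t)$ on that event, and $\varepsilon$ does not tend to zero in probability. ∎

### A.5 Proof of Theorem 4

**Step 1: sufficiency.** For $5\le m\le8$, Jensen's inequality gives $s_m\le n^mh^{r(m-1)}\int f^m$. A fixed set $\Omega$ of positive probability has a bounded subset of positive probability, which meets $O(h^{-r})$ cubes. Jensen's inequality then gives $s_m(\Omega)\ge c_\Omega n^mh^{r(m-1)}$. Moreover,

$$\lambda_*^8\le n^8h^{7r}\max_Q\int_Qf^8=o(s_8).$$

Consequently

$$v_n(\Omega)\asymp v_n\asymp n^5h^{4r}+n^8h^{7r},\qquad R_n\asymp\min(nh^{r/2},n^{5/2}h^{2r}).$$

Also, $N_n\to\infty$ if and only if $v_n\to\infty$. Considering the cases $nh^r\ge1$ and $nh^r<1$ separately, this is equivalent to $n^5h^{4r}\to\infty$. In that case $R_n\to\infty$ as well. Sufficiency of (3) follows from Theorem 3(ii).

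Let $\Sigma_X(z)$ and $\Sigma_Y(z)$ be the conditional covariance operators of $\xi_1$ and $\eta_1$. Put $\Theta=4\Sigma_X\otimes\Sigma_Y$. Then $\Theta$ is bounded and $g(z,z')=\langle\Theta(z),\Theta(z')\rangle$. If the law is fixed and $P\{g(Z,Z)>0\}>0$, the support of $\Theta(Z)$ contains a point $\Theta_0\ne0$. The set $\Omega=\{z:\|\Theta(z)-\Theta_0\|\le\|\Theta_0\|/4\}$ then verifies (H3).

**Step 2: necessity and part (iii).** If $n^5h^{4r}\not\to\infty$, Theorems 2 and 3(i) give a Bernoulli null law for which normality fails. This law satisfies (H1)–(H3).

Suppose next that $n^5h^{4r}\to\infty$, which is automatic in part (iii), and that $b_n\ge c>0$ along a subsequence. Given $Z=z$, let $X$ and $Y$ be independent mixtures of $N(0,1)$ and $N(1,1)$. The weights on the second component are, respectively,

$$a(z)=\tfrac12+\tfrac14t^\alpha\sin(z^{(1)}/t),\qquad a'(z)=\tfrac12+\tfrac14t^\beta\sin(z^{(1)}/t).$$

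Here $z^{(1)}$ is the first coordinate and $t=h$. When $\alpha=\beta=1$, we may take $t=1$ instead. Conditions (H1) and (H2) hold. Both covariance operators dominate one quarter of the corresponding operator under $N(0,1)$. So $g$ is bounded below, and (H3) holds.

By (A.2), $E_Zd_I$ is a fixed positive multiple of

$$\sum\chi(\{i,j\},\{k,l\})\,a(Z_i)a(Z_j)a'(Z_k)a'(Z_l).$$

This sum is unchanged when constants are added to $a$ and $a'$. For four independent draws from a law $\Pi$, its mean is therefore $12\,\mathrm{Cov}_\Pi^2(a,a')$. Let $f_h(z)=\int K(u)f(z+hu)\,du$, and let $\Pi_z$ have density proportional to $K\{(\cdot-z)/h\}f$. Conditioning on the centre of a star gives

$$ET=c\,(n)_5h^{4r}\int f(z)f_h(z)^4\,\mathrm{Cov}^2_{\Pi_z}(a,a')\,dz .$$

For almost every $z$ with $f(z)>0$, we have $\int K(u)|f(z+hu)-f(z)|\,du\to0$. At such a point $f_h(z)\to f(z)$. Moreover, if $Z'\sim\Pi_z$, then $(Z'-z)/h$ converges to $N(0,I_r)$ in total variation. With $\zeta\sim N(0,1)$, it follows that

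$$\liminf\,16h^{-\gamma}\mathrm{Cov}_{\Pi_z}(a,a')\ge\begin{cases}\min_x\mathrm{Var}\sin(x+\zeta)>0,&t=h,\\ \cos^2z^{(1)},&t=1.\end{cases}$$

Fatou's lemma gives $ET\ge cs_5h^{2\gamma}$ for large $n$. By Lemma 1, (A.5) and (A.4),

$$\mathrm{Var}(E_ZT)\le Ch^{4\gamma}(s_5+s_9)=o\{(ET)^2\}.$$

Lemma 1 and (A.7) also give

$$E\,\mathrm{Var}_Z(T-T^0)\le Cv_n\{b_n/\sqrt{N_n}+h^{2\min(\alpha,\beta)}\}=o(v_nb_n^2).$$

Thus $T-T^0\ge cb_n\sqrt{v_n}$ with probability tending to one.

On the other hand, $\sigma^2=O_P(v_n)$, and $\mathrm{BL}(T^0/\sigma)\to0$ in probability by (A.3) and Step 3 of Section A.4. Hence $\liminf P(T>0)>1/2$ along the subsequence, which excludes a standard normal limit.

If $b_n\to\infty$, then $T/\sqrt{v_n}\to\infty$ in probability. Step 2 of Section A.2 involves only $\varepsilon$ and $\Delta_2$, so $\hat\sigma/\sigma\to1$ in probability. This proves (iii).

**Step 3: the limiting variance.** Let the law be fixed and $nh^r\to\infty$. By (2), $\sigma^2$ is a sum, with bounded coefficients, over pairs of stars sharing at least two indices. By (A.5), $\mathrm{Var}(\sigma^2)\le C(s_5+s_{15})=o(v_n^2)$. The terms with at most seven distinct indices have total mean $O(s_5+s_7)=o(v_n)$.

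Terms with eight indices require $e=e'$. Writing $K_{ij}=K\{(Z_i-Z_j)/h\}$, their total mean is

$$4\cdot\frac{(n)_8}{8}\,E\{g(Z_1,Z_2)K_{17}K_{27}K_{37}K_{47}K_{18}K_{28}K_{58}K_{68}\}.$$

Substitute $z_j=z_1+hu_j$ for $j\ge2$. Translations of $f$ and $f\Theta$ are continuous in $L^8$. By Hölder's inequality and dominated convergence, $h^{-7r}$ times the last expectation tends to

$$\int(K*K)^2\int g(z,z)f(z)^8dz=(8\pi)^{-r/2}\int g(z,z)f(z)^8dz .$$

So $\sigma^2/(n^8h^{7r})$ converges in probability to one half of this number. Part (ii) now follows from (1), part (i) and $24^2/2=288$. ∎

### A.6 Proof of Corollary 1

Each group has diameter at most $\sqrt r/L\le1/M$, so $\sigma^2\ge F^2/M$. The working example gives $\varepsilon\le\sqrt{2/G}$ and $F\asymp k^3\sqrt G$. By (H2),

$$\Delta_0\le Ck\sqrt G\,L^{-2\gamma},\qquad \Delta_1\le C\sqrt k\,L^{-\gamma},\qquad \Delta_2\le CL^{-\min(\alpha,\beta)}.$$

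The quantity $\sqrt kL^{-\gamma}$ is the geometric mean of $G^{-1/2}$ and $k\sqrt GL^{-2\gamma}$. Theorem 1 gives the result. ∎

### A.7 Proof of Theorem 5

If $e\ne e'$, then $E_ZA_eB_{e'}=0$, as is seen by integrating out an observation in $e\setminus e'$. Therefore

$$E_Zd_I^0=8\sum_{\{i,j\}\subset I}\langle\Gamma(Z_i),\Gamma(Z_j)\rangle.\tag{A.8}$$

The function $\Gamma$ is bounded by (H1). It is nonzero with positive probability, because conditional distance covariance characterizes conditional independence (Wang et al., 2015, Theorem 1(i)).

**i.** Lemma 1, (A.8) and the continuity of translations of $f$ and $f\Gamma$ in $L^5$ give

$$E\mathscr S_n\to48\int\|\Gamma\|^2f^5=12E\{\mathscr D^2(X,Y|Z)f(Z)^4\}>0 .$$

In particular, $ET\asymp s_5$. Lemma 1 and (A.5) give $\mathrm{Var}\,T\le C(s_5+s_9)$ and $E\hat\sigma^2\le Cv_n$. Both bounds are $o(s_5^2)$ by (A.4), since $R_n$ and $N_n$ diverge. Hence $T/ET\to1$ and $\hat\sigma/ET\to0$ in probability.

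**ii.** Put $\bar T=T/\{G\binom k4\}$. It is the mean of $G$ conditionally independent group averages with bounded $L^2$ norms, and the groups are sampled uniformly without replacement. Hence $\bar T$ differs by $O_P(G^{-1/2})$ from the average of $E_Zd_I$ over all sets $I$ within all the groups formed.

Let $\Gamma_L(Z)$ be the conditional mean of $\Gamma(Z)$ given its cube. Approximation by continuous functions shows that $E\|\Gamma_L(Z)-\Gamma(Z)\|\to0$. For $I$ within a group, (A.8) and Lemma 1 give

$$E_Zd_I=12\sum_{i\in I}\|\Gamma(Z_i)\|^2+O\Big(\sum_{i\in I}\|\Gamma(Z_i)-\Gamma_L(Z_i)\|+L^{-\min(\alpha,\beta)}\Big).$$

At most $kL^r=o(n)$ observations are ungrouped. The law of large numbers therefore gives $\bar T\to48E\|\Gamma(Z)\|^2>0$ in probability. Finally, $E\hat\sigma^2\le CGk^6=o\{(Gk^4)^2\}$, so the power tends to one. ∎
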